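# Computing Distance-based Equilibria: An Algorithm and a Matching Conditional Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distance-based equilibrium, each agent responds to the set of profiles within distance $r$ of the actual one. We study how much computation this ignorance saves. For the Euclidean metric and a fixed number of players with at most $m$ actions each, we compute an undominated equilibrium in time $m^{O(1/r^2)}$ times a polynomial in the input length. Our main result is a matching conditional lower bound for two players. If End-of-Line requires time exponential in its number of gates, then every sufficiently small fixed $r$ requires time $m^{\Omega(1/r^2)}$. Under the weaker Exponential Time Hypothesis for PPAD, an algorithm that takes $r$ as input can improve the exponent by at most a polylogarithmic factor. Both bounds extend to every $\ell_q$ metric with $q>1$, with exponent $r^{-q/(q-1)}$. In contrast, worst-case and worst-case regret equilibria are PPAD-hard for every fixed Euclidean radius in $(0,1)$.

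## Introduction

Limited information and limited computation are two basic reasons for agents to depart from Nash equilibrium. Acar and Meir (2020) model the first by letting each agent consider a ball of radius $r$ around the others' strategies, building on local dominance in voting (Meir, Lev, and Rosenschein 2014). The agent may optimize her worst case, minimize her regret, or just avoid strategies that are dominated on the ball. Acar and Meir give existence results for the resulting equilibria and leave their complexity open. It is natural to ask whether the first limitation relieves the second, and by how much.

When the error is measured in payoffs, the answer is well understood. Exact Nash equilibrium is PPAD-complete for two players (Daskalakis, Goldberg, and Papadimitriou 2009; Chen, Deng, and Teng 2009). An $\epsilon$-equilibrium can be found in time $m^{O(\log m/\epsilon^2)}$ (Lipton, Markakis, and Mehta 2003). Rubinstein (2016) showed that quasi-polynomial time is necessary under the Exponential Time Hypothesis (ETH) for PPAD. Golowich (2026) obtained nearly the right dependence on $\epsilon$, assuming also the PCP conjecture for PPAD. These bounds do not transfer directly to Euclidean ignorance, because two widely spread strategies can be close and still yield very different payoffs.

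Some other works are close in spirit. Barman (2015) uses dimension-free sparse approximation to treat sparse games. Daskalakis et al. (2024) obtain polynomial time for approximate *smooth* equilibria with constant parameters, where deviations must be spread out. Lanzetti et al. (2025) place worst-case equilibria with optimal-transport balls in PPAD. A proof of the quasilinear PCP conjecture for PPAD has also been announced (OpenAI 2026). We do not use it. A polylogarithmic loss in instance size would leave no bound for fixed $r$, so we build a linear-size reduction directly.

**Contribution and paper structure.** After the preliminaries, we use Trembling-hand perfection to compute undominated equilibria in polynomial time for each fixed radius and number of players. We then construct hard two-player games in which every mixed strategy has few pure best responses. An End-of-Line instance of size $s$ becomes a game with $2^{O(s/k)}$ actions and $O(k)$ best responses, which stays hard under Euclidean ignorance of order $1/\sqrt k$. This gives our main result: under the hypotheses stated below, the exponent of the algorithm is optimal or nearly so. Finally, we show that the algorithm has no counterpart for the worst-case and regret rationales unless PPAD is tractable.

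## Preliminaries and Notation

A game $\mathcal G=(N,A,u)$ has $n$ players, at most $m$ actions per player, and rational payoffs. The set of mixed strategies of player $i$ is $\Pi_i$. Fix $q\in(1,\infty]$ and let $q^*$ satisfy $1/q+1/q^*=1$. The Euclidean case is $q=q^*=2$. The *belief set* of player $i$ at a profile $\pi$ is
$$\mathcal B_i(\pi,r)=\{\pi'_{-i}\in\Pi_{-i}:\|\pi'_{-i}-\pi_{-i}\|_q\le r\}.$$
Logarithms are to base 2, and constants may depend on $q$.

### Local responses

A strategy *locally dominates* another in a set of opponents' profiles if it pays at least as much throughout the set, and more somewhere in it.

**Definition 1** (Acar and Meir 2020). A profile $\pi$ is a $U_r$-*equilibrium* if no $\pi_i$ is locally dominated in $\mathcal B_i(\pi,r)$ by a mixed strategy. It is a $W_r$-, $B_r$- or $WR_r$-*equilibrium* if every $\pi_i$ respectively maximizes the worst payoff, maximizes the best payoff, or minimizes the worst regret over $\mathcal B_i(\pi,r)$.

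The following standard fact (cf. Pearce 1984) lets us treat several rationales at once.

**Observation 1.** *In a two-player $U_r$-, $W_r$- or $WR_r$-equilibrium, each $\pi_i$ is a best response to some point of $\mathcal B_i(\pi,r)$.*

*Proof.* The ball is compact and convex. If the statement fails, the minimax theorem gives a strategy that beats $\pi_i$ by a positive margin throughout the ball. It is better under each rationale. ∎

### Hypotheses and a test for polynomials

**Definition 2** (End-of-Line). We are given Boolean circuits $S,P$ of fan-in two, from bit strings to bit strings of the same length, with $P(0)=0\ne S(0)$. The task is to find $\xi$ with $P(S(\xi))\ne\xi$, or $\xi\neq0$ with $S(P(\xi))\ne\xi$. The *size* $s$ is the total number of inputs and gates.

We consider two hypotheses.

- **(H1)** For some constant $a>0$, End-of-Line cannot be solved in time $2^{O(s/\log^a s)}$.
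- **(H2)** For some constant $\delta>0$, End-of-Line cannot be solved in time $O(2^{\delta s})$.

The first is ETH for PPAD (Babichenko, Papadimitriou, and Rubinstein 2016; Rubinstein 2016). The second is its stronger form without logarithmic factors. We also use the bivariate testing theorem.

**Theorem 2** (Polishchuk and Spielman 1994). *Let $E$ be a set of $k$ elements of a field. For $b,c\in E$, let $f_b$ and $p_c$ be polynomials of degree less than $d$. Suppose $f_b(c)\ne p_c(b)$ for less than a $\lambda^2$ fraction of the pairs $(b,c)$, where $\lambda>0$ and $k>2\lambda k+2d$. Then some polynomial $Q$, of degree less than $d$ in each variable, satisfies $Q(b,c)=f_b(c)=p_c(b)$ for all but at most a $2\lambda^2$ fraction of the pairs.*

## Undominated Responses and Trembling Hand

Call a strategy *$t$-uniform* if its probabilities are multiples of $1/t$. Like Lipton, Markakis, and Mehta (2003), we enumerate such strategies. Here, however, $t$ need not grow with $m$.

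**Theorem 3.** *Fix $n$. For $r\in(0,1]$, a $U_r$-equilibrium with supports of size $O(r^{-q^*})$ exists. One can be computed in time $m^{O(r^{-q^*})}$ times a polynomial in the input length.*

*Proof.* Take an integer $t=O(r^{-q^*})$ with $t\ge(2n/r)^{q^*}$. For a $t$-uniform profile $\pi$, put
$$P_j=\{y\in\Pi_j:\|y-\pi_j\|_\infty\le1/t\}.$$
This polytope has full dimension in $\Pi_j$. Its vertices are $t$-uniform, since at a vertex all coordinates but at most one meet a bound. Let $D_i$ be the set of $t$-uniform profiles in $\prod_{j\ne i}P_j$. The inequality $\|\cdot\|_q\le\|\cdot\|_1^{1/q}\|\cdot\|_\infty^{1/q^*}$ gives $D_i\subseteq\mathcal B_i(\pi,r)$.

Enumerate the at most $m^{nt}$ profiles that are $t$-uniform. Accept $\pi$ if no $\pi_i$ is locally dominated in $D_i$. For each player this is a linear program: maximize the total gain of a deviation over $D_i$, subject to every gain being nonnegative.

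Suppose $\pi$ is accepted, and consider a deviation whose gain is nonnegative throughout $\mathcal B_i(\pi,r)$. The gain vanishes on $D_i$. It is affine in each opponent's strategy, and $D_i$ is a product of affinely spanning sets, so it vanishes everywhere. Hence $\pi$ is a $U_r$-equilibrium.

It remains to show that some profile is accepted. By Selten (1975), there is a profile $\pi^*$ and a sequence of totally mixed profiles converging to it, such that each $\pi_i^*$ is a best response to every profile in the sequence. Round $\pi^*$ to a $t$-uniform $\pi$, changing each probability by less than $1/t$. Zero probabilities stay zero, so $\pi_i$ is also a best response along the sequence.

A late enough member of the sequence lies in the relative interior of $\prod_jP_j$. The gain of any deviation of player $i$ against it is therefore a combination, with positive weights, of all the gains on $D_i$. This combination is at most zero, so the deviation does not locally dominate $\pi_i$ in $D_i$. ∎

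## Games with Few Best Responses

On a set of $k$ actions, a Euclidean error of $r$ moves at most $r\sqrt k$ probability. We therefore look for hard games with only $O(k)$ best responses to *every* belief, which remain hard when a small constant fraction of the probability is misplaced.

Fix an End-of-Line instance of size $s$ and a power of two $k$ with $16\le k\le s^{1/5}$. We first make the instance local and express it by a rule on two registers. We then store each register in an error-correcting code, whose rows are played by player 1 and whose columns are played by player 2.

### Local lines

The first step is a variant of Rubinstein's (2016) local End-of-Line, using uncomputation (Bennett 1973). A *configuration* consists of a time in $\mathbb Z_T$ and a tape of binary cells.

**Proposition 4.** *In polynomial time we can describe a permutation $\sigma$ of the configurations, a set $V$ of configurations, and an element $o\in V$ of time $0$, with the following properties.*

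1. *The tape has $O(s)$ cells, and $T=O(s)$ is a power of two with $T\ge4$.*
2. *The map $\sigma$ adds one to the time. Both $\sigma$ and $\sigma^{-1}$ read and change $O(1)$ cells, whose positions depend only on the time.*
3. *The set $V$ is defined by $O(s)$ constraints. Each involves the time and at most three fixed cells, and each cell occurs in at most three constraints.*
4. *We have $\sigma^{-1}(o)\notin V$. Call $v\in V$ an* end *if $\sigma(v)\notin V$, or if $v\ne o$ and $\sigma^{-1}(v)\notin V$. Every end yields a solution of the instance in polynomial time.*

*Proof.* After adding $O(s)$ copy gates, every input and gate feeds at most two gates, and the outputs are distinct gates that feed none. Identify the outputs of each circuit with the inputs of the other. The tape has one cell per gate. A cell is *correct* if it equals the value its gate computes from the cells feeding it. To *toggle* the cell is to add this value to it modulo 2.

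Let $\sigma$ execute the following cyclic program, one step per unit of time.

- Toggle the internal gates of $S$ and then all gates of $P$, each in reverse topological order.
- Swap the inputs of $S$ with those of $P$, one pair at a time. Idle as needed to make $T$ a power of two.
- Toggle all gates of $S$ and then the internal gates of $P$, each in topological order.
- Idle once, from time $T-1$ to time $0$.

Every step is invertible. Let $o_\xi$ be the configuration of time $0$ in which the input of $P$ is $\xi$, and all gates of $P$ and all internal gates of $S$ are correct. Put $o=o_0$, and let $V$ consist of all $\sigma^j(o_\xi)$ with $0\le j<T$.

At each time, the tapes in $V$ are exactly those in which certain cells are zero and certain others are correct. The remaining cells are free and hold $\xi$. This gives one constraint per cell and proves property 3.

The map $\sigma$ can leave $V$ only from time $T-1$. There the input of $S$ is $\xi$, and the next configuration is in $V$ exactly when $P(S(\xi))=\xi$. Likewise, $\sigma^{-1}$ can leave $V$ only from time $0$, and $\sigma^{-1}(o_\xi)\in V$ exactly when $S(P(\xi))=\xi$. Property 4 follows. ∎

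### Two registers

Let $V_0$ and $V_1$ be the elements of $V$ with even and odd time. Register $i\in\{0,1\}$ has a configuration $v_i$ and a *level* $\ell_i\in\{0,1,2,3\}$, which will indicate how clearly $v_i$ is stored. The next rule moves forward from high levels and backward from intermediate ones. It is a discrete analogue of the flows of Hirsch, Papadimitriou, and Vavasis (1989).

**Definition 3.** For $j=1-i$, the *target* $F_i(\ell,v)$ is given by the first applicable line:
$$F_i(\ell,v)=\begin{cases}\sigma(v_j)&\text{if }\ell_j=3,\\ v_i&\text{if }\ell_i\ge2,\\ \sigma^{-1}(v_j)&\text{if }\ell_j\ge1,\\ o&\text{otherwise.}\end{cases}$$
There is one exception. If the second line applies with $i=1$ and $\ell_0\ge1$, the target is $\sigma(v_0)$ when $\mathrm{time}(v_1)=\mathrm{time}(v_0)+1$, and $\sigma^{-1}(v_0)$ otherwise.

Note that the targets do not depend on the configuration in a register of level $0$.

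**Proposition 5.** *Let each of $L_0,L_1$ consist of one level or two consecutive levels. Call $i$* live *if $L_i\ne\{0\}$, and put $F_i^*=\{F_i(\ell,v):\ell\in L_0\times L_1\}$. Suppose that for both registers:*

*(a) if $i$ is live, then $v_i\in V_i\cap F_i^*$;*

*(b) if $F_i^*=\{w\}$ for some $w\in V_i$, then $L_i=\{3\}$.*

*Then $v_i$ is an end for some live $i$.*

*Proof.* If neither register is live, then $F_0^*=\{o\}$, contradicting (b).

Suppose only $i$ is live, and let $j=1-i$. The target of $i$ is $v_i$ when $\ell_i\ge2$, and $o$ otherwise. If $F_i^*=\{v_i\}$, then $L_i=\{3\}$ and $F_j^*=\{\sigma(v_i)\}$. Applying (b) to $j$ gives $\sigma(v_i)\notin V$. Otherwise, (a) gives $F_i^*=\{v_i,o\}$ with $v_i\ne o$. Then $L_i=\{1,2\}$ and $F_j^*=\{\sigma^{-1}(v_i)\}$, so $\sigma^{-1}(v_i)\notin V$. In both cases $v_i$ is an end.

It remains to rule out two live registers. Suppose first that $v_1\ne\sigma^{\pm1}(v_0)$. Since $v_1\ne o$ by parity, $v_1$ can be a target of register 1 only when $\ell_1\ge2$ and $\ell_0=0$. Hence $L_0=\{0,1\}$ and $0\notin L_1$. Every target of register 0 is then $\sigma^{\pm1}(v_1)$, contradicting (a).

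Suppose instead that $v_j=\sigma(v_i)$, where $\{i,j\}=\{0,1\}$. As $T\ge4$, the exception returns $v_1$, and $\sigma^2$ has no fixed point. Also $v_j\ne o$, because $\sigma^{-1}(v_j)\in V$. Consequently:

- $F_j=v_j$ exactly when $\ell_i=3$ or $\ell_j\ge2$.
- $F_i\ne v_i$ when $\ell_j=3$. When $\ell_j\le2$, we can have $F_i\ne v_i$ only if $\ell_i\le1$ and $\ell_j=0$.

By (a) for $i$, we have $L_j\ne\{3\}$. By (b) for $j$, some pair in $L_0\times L_1$ has $\ell_i\le2$ and $\ell_j\le1$. Thus $L_i\ne\{3\}$ and $3\notin L_j$. By (b) for $i$, some pair has $\ell_i\le1$ and $\ell_j=0$. Thus $3\notin L_i$ and $L_j\subseteq\{0,1\}$. It follows that $v_j\notin F_j^*$, contradicting (a). ∎

### Rows and columns

Alternating between the rows and columns of a product code is a familiar device in fault-tolerant computation (Spielman 1996). Let $\mathbb F$ be the field with $k$ elements and put $d=k/16$.

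A *word* is a polynomial $Q(X,Y)$ with coefficients in $\mathbb F^\nu$ and degree less than $d$ in each variable. In a fixed binary basis, it has $\nu d^2\log k$ bits. Choose the least $\nu$ for which a configuration fits, and pad the tape with cells constrained to be zero. We identify configurations with words, which still have $O(s)$ bits. The order of the bits is fixed below.

For $b,c\in\mathbb F$, *row* $b$ is $Q(b,Y)$ and *column* $c$ is $Q(X,c)$. Both belong to the set $\Sigma$ of univariate polynomials of degree less than $d$ with coefficients in $\mathbb F^\nu$. We have $\log|\Sigma|=O(s/k)$.

An *$X$-strip* is the coefficient of one power of $Y$ in one of the $\nu$ coordinates. It is a polynomial in $X$ with $d\log k$ bits, and its value at $b$ is determined by row $b$. We define *$Y$-strips* symmetrically.

Split the constraints of $V$ into $k$ groups of size $O(s/k)$. Let $J_g$ consist of the time bits and the cells involved in group $g$. List the time bits first, then the cells sorted by the set of groups that involve them. Fill the $X$-strips one after another in this order. Each cell is involved in at most three groups, so $J_g$ is a union of at most $k^2$ intervals. The number of bits in the $X$-strips meeting $J_g$ is therefore at most
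$$|J_g|+2k^2d\log k=O(s/k).\tag{1}$$

**Definition 4.** A *signal* is a family $\rho=(\rho_b)_{b\in\mathbb F}$ of nonnegative measures on $\Sigma\cup\{\bot\}$, regarded as a noisy list of rows. It is *full* if every $\rho_b$ has mass at least 1. A *claim* $\gamma$ prescribes some columns and $X$-strips of a word. Let $\gamma_b\subseteq\Sigma$ be the set of rows that agree with all the prescribed polynomials at $X=b$. The *error* of the claim is
$$\mathrm{err}(\gamma,\rho)=\frac1k\sum_b\rho_b\big((\Sigma\cup\{\bot\})\setminus\gamma_b\big).$$
We write $\mathrm{err}(Q,\rho)$ for the error of the claim prescribing all columns and $X$-strips of $Q$, for which $\gamma_b=\{Q(b,Y)\}$. Exchanging $X$ and $Y$ gives the same notions for noisy lists of columns.

**Observation 6.** *Let $\rho$ be full. If two claims prescribe the same column or strip differently, their errors sum to at least $15/16$. A claim that is true of $Q$ has error at most $\mathrm{err}(Q,\rho)$, and a false one has error at least $15/16-\mathrm{err}(Q,\rho)$. The same holds with $X$ and $Y$ exchanged.*

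*Proof.* Distinct polynomials of degree less than $d$ agree at fewer than $k/16$ points. At every other point $b$, the two sets of rows are disjoint. This proves the first statement and the bound for false claims. For a true claim, $\gamma_b$ contains $Q(b,Y)$ for all $b$. ∎

A *decoder with threshold $\theta$* chooses either a claim from a given list, with score $\theta-\mathrm{err}(\gamma,\rho)$, or the option $\bot$, with score $0$.

### Units and their scores

Each player controls $k$ *light units* and two *heavy units*, each with a finite set of actions. A *state* of a player assigns to each of her units $\beta$ a nonnegative measure $\mu_\beta$ on its actions and an extra symbol $\dagger$. The state is *full* if all these measures have mass at least 1.

Each action of a light unit emits one element of $\Sigma\cup\{\bot\}$ per register, and $\dagger$ emits $\bot$. For register $i$, the state of player 1 thus induces a signal $\rho^i$ of rows, and that of player 2 a signal $\kappa^i$ of columns. When an action has several parts, these are chosen independently and their scores are added.

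**Player 2** has the following units.

- The light unit $C_c$, for $c\in\mathbb F$, has one decoder per register $i$. It reads $\rho^i$ with threshold $10^{-3}$, and its claims prescribe column $c$. The unit emits the chosen column, or $\bot$.
- The heavy unit $H_i$, for $i\in\{0,1\}$, is a decoder that reads $\rho^i$ with threshold $1/3$. For each $g$, it lists all assignments to the $X$-strips meeting $J_g$ that violate a constraint of group $g$ or give the time a parity other than $i$.

Let $h_i$ be the mass that $H_i$ puts on claims, and define
$$\tau_i=\frac1k\sum_c\kappa^i_c(\Sigma)-h_i,\qquad \Lambda_i=3-1000(1-\tau_i).$$

**Player 1** has two heavy units with a single action of score $0$, and a light unit $R_b$ for each $b\in\mathbb F$. For each register $i$, an action of $R_b$ has two parts.

- A level $\ell_i\in\{0,1,2,3\}$, with score $\ell_i\Lambda_i-\ell_i^2/2$. The best levels are those nearest to $\Lambda_i$.
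- A choice of a decoder that reads $\kappa^i$ with threshold $1/3$. Its claims are called *views*. A view prescribes row $b$, the $Y$-strips containing the time bits, and the $Y$-strips containing the cells that $\sigma$ or $\sigma^{-1}$ reads or changes at that time.

A view of $v$ determines the time of $v$ and the words $\sigma^{\pm1}(v)-v$. Rows are additive, so it determines row $b$ of $v$, $\sigma(v)$ and $\sigma^{-1}(v)$. For register $i$, the unit $R_b$ emits row $b$ of $F_i(\ell,v)$, computed from its two views. If it has chosen $\bot$ for a register with positive level, it emits $\bot$.

All scores are affine in the opponent's state. A view has $O(s/k+k\log k\log s)=O(s/k)$ bits. Together with (1), this shows that every unit has $2^{O(s/k)}$ actions.

**Observation 7.** *Against a full state, a light unit has at most $16$ best actions, and a heavy unit at most $k+1$.*

*Proof.* Two distinct views differ on a polynomial that both prescribe: if their time strips agree, they prescribe the same set of strips. By Observation 6, each decoder in a light unit has at most one claim of nonnegative score. So each of the at most four parts has at most two best choices. Likewise, $H_i$ has at most one claim of nonnegative score per group. ∎

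**Definition 5.** Let $\eta=10^{-4}$. A pair of full states is *stable* if there are probability distributions $\hat\mu_\beta$ on the best actions of the units such that $\|\mu_\beta-\hat\mu_\beta\|_1\le\eta$ for each heavy unit, and on average over each player's light units.

**Proposition 8.** *For every stable pair there are a register $i$ and an end $v_i$ such that every best action of every $R_b$ contains the true view of $v_i$ for register $i$.*

*Proof.* Let $L_i$ be the set of best levels for register $i$, which is the same for all $R_b$. Then $i$ is live exactly when $\tau_i\ge0.9975$, and $L_i=\{3\}$ exactly when $\tau_i>0.9995$. We verify the hypotheses of Proposition 5.

*Decoding a live register.* Let $i$ be live. The average mass of $\kappa^i_c$ is at most $1+\eta$. Hence both $h_i$ and the average of $\kappa^i_c(\bot)$ are at most $0.0026$.

Call $c$ *good* if some claim of $C_c$ has error at most $10^{-3}$ on $\rho^i$. This claim is unique, and we denote its column by $p_c$. For other $c$, put $p_c=0$. Best actions of $C_c$ emit only $p_c$ or $\bot$, and only $\bot$ if $c$ is not good. By stability, at least a $0.9974$ fraction of the columns are good.

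Draw $f_b$ from the normalization of $\rho^i_b$, replacing $\bot$ by $0$. Since the signal is full, the expected fraction of pairs with $f_b(c)\ne p_c(b)$ is at most $0.001+0.0026<0.01$. Fix an outcome below $0.01$. Identify $\mathbb F^\nu$ with an extension field of $\mathbb F$, and apply Theorem 2 with $E=\mathbb F$ and $\lambda=0.1$. We obtain a word $v_i$ whose column $c$ equals $p_c$ for all but a fraction $0.02\cdot16/15<0.03$ of the $c$. Therefore
$$\mathrm{err}(v_i,\kappa^i)\le0.0026+0.03+\eta<0.04.\tag{2}$$

At least $0.96k$ columns are good and agree with $v_i$. The errors of their claims sum to at most $10^{-3}k$. At position $b$, any symbol other than row $b$ of $v_i$ violates at least $0.96k-d\ge k/2$ of these claims. Hence
$$\mathrm{err}(v_i,\rho^i)\le0.002.\tag{3}$$
If $v_i\notin V_i$, some claim of $H_i$ is true of $v_i$ and has positive score by (3). This forces $h_i\ge1-\eta$, a contradiction. So $v_i\in V_i$.

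*The emitted rows.* Choose $v_i$ arbitrarily for registers that are not live. By (2) and Observation 6, every best action of $R_b$ contains the true view of each live register. For both values of $i$, it therefore emits row $b$ of an element of $F_i^*$.

*Condition (a).* The set $F_i^*$ has at most four elements, and distinct words share fewer than $k/16$ rows. If $i$ is live and $v_i\notin F_i^*$, then $\mathrm{err}(v_i,\rho^i)\ge3/4-\eta$. This contradicts (3).

*Condition (b).* If $F_i^*=\{w\}$ with $w\in V_i$, then $\mathrm{err}(w,\rho^i)\le\eta$. By Observation 6, the true column of $w$ is the unique best choice of each $C_c$ for register $i$. All claims of $H_i$ are false of $w$, so its unique best choice is $\bot$. Hence $\tau_i\ge1-2\eta$ and $L_i=\{3\}$.

Proposition 5 now gives a live register that holds an end. ∎

### The two-player game

It is standard to merge units into two players by adding a zero-sum game that balances their probabilities (Daskalakis, Goldberg, and Papadimitriou 2009; Chen, Deng, and Teng 2009; Rubinstein 2016). We need a version that tolerates misplaced probability and also keeps best responses few when the probabilities are unbalanced.

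Index both players' units by a common set, pairing light with light and heavy with heavy. Give light units weight $w_\beta=1/(3k)$ and heavy units weight $w_\beta=1/3$. Put $\epsilon=10^{-7}$ and $K=54k/\epsilon$.

A player's pure strategies are the pairs $(\beta,a)$, where $a$ is an action of her unit $\beta$, and the *balancing strategies* $(\beta,+)$ and $(\beta,-)$. For a mixed strategy $x$, let $\alpha(x)$ be the total probability of balancing strategies. Define a vector $z(x)$ and a state $\mu^x$ by
$$z(x)_\beta=\sum_a x(\beta,a)+2x(\beta,+)-2x(\beta,-)-w_\beta,$$
$$\mu^x_\beta(a)=\frac{x(\beta,a)}{(1-\epsilon)w_\beta},\qquad \mu^x_\beta(\dagger)=\frac{2x(\beta,+)}{(1-\epsilon)w_\beta}.$$
Scores against such states are bounded by an absolute constant. Scale them by a common positive constant into $[-\epsilon,\epsilon]$, which changes no best action. The payoffs are
$$u_1(x,y)=K\langle z(x),z(y)\rangle-\alpha(x)+\sum_{\beta,a}x(\beta,a)\,\mathrm{score}_\beta(a,\mu^y),$$
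$$u_2(x,y)=-K\langle z(x),z(y)\rangle-\alpha(y)+\sum_{\beta,a}y(\beta,a)\,\mathrm{score}_\beta(a,\mu^x).$$
They are affine in each argument, so they define a normal-form game $\mathcal G_k$.

**Proposition 9.** *The game $\mathcal G_k$ has the following properties.*

*(a) Every mixed strategy has at most $21k$ pure best responses.*

*(b) Let $E_1$ and $E_2$ be sets of pure best responses to $y$ and $x$, respectively, with $x(E_1),y(E_2)\ge1-\epsilon$. Then $(\mu^x,\mu^y)$ is stable. Moreover, each of $E_1,E_2$ contains strategies $(\beta,a)$ for more than $k/2$ light units $\beta$.*

*Proof.* Write $Z_y=K\|z(y)\|_\infty$, and similarly $Z_x$. If $Z_y\le18$, then $|z(y)_\beta|\le\epsilon w_\beta$ for all $\beta$, so $\mu^y$ is full. We argue for player 1. Player 2 is symmetric.

(a) Up to the common term $-K\langle w,z(y)\rangle$, a strategy $(\beta,a)$ earns at most $Z_y+\epsilon$, while the best balancing strategy earns $2Z_y-1$. If $Z_y>2$, only the $2k+4$ balancing strategies can be best responses. Otherwise $\mu^y$ is full. A best response $(\beta,a)$ uses a best action of $\beta$, so Observation 7 bounds the total by $16k+2(k+1)+2k+4\le21k$.

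(b) Playing actions of each unit $\beta$ with total probability $w_\beta$ earns at least $-\epsilon$. The best balancing strategy earns at least $Z_y-1$. Mixing these with weights $1-5\epsilon$ and $5\epsilon$ shows that the optimal payoff is at least $5\epsilon Z_y-6\epsilon$.

Payoffs of pure strategies against $y$ differ by at most $4Z_y+2$. Since $x(E_1)\ge1-\epsilon$, we get
$$u_1(x,y)\ge5\epsilon Z_y-6\epsilon-\epsilon(4Z_y+2)=\epsilon Z_y-8\epsilon.$$
Add the corresponding bound for player 2, and use $u_1+u_2\le2\epsilon-\alpha(x)-\alpha(y)$. This gives
$$\epsilon(Z_x+Z_y)+\alpha(x)+\alpha(y)\le18\epsilon.$$
Thus both states are full, $\|z(x)\|_1\le\epsilon$, and $\alpha(x)\le18\epsilon$.

Let $g_\beta$ be the probability under $x$ of the strategies $(\beta,a)$ in $E_1$. Then
$$\sum_\beta|g_\beta-w_\beta|\le\|z(x)\|_1+2\alpha(x)+\epsilon\le38\epsilon.$$
In particular, $g_\beta>0$ for more than half of the light units. Let $\hat\mu_\beta$ be $x$ conditioned on these strategies if $g_\beta>0$, and a point mass on any best action otherwise. Then
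$$(1-\epsilon)\sum_\beta w_\beta\|\mu^x_\beta-\hat\mu_\beta\|_1\le\sum_\beta|g_\beta-(1-\epsilon)w_\beta|+\epsilon+2\alpha(x)\le76\epsilon.$$
Each heavy unit has weight $1/3$, as do the light units together. Since $3\cdot76\epsilon/(1-\epsilon)<\eta$, the pair is stable. ∎

## Hardness Results

We can now state the main reduction, which needs no hardness assumption.

**Theorem 10.** *Given an End-of-Line instance of size $s$ and a power of two $k$ with $16\le k\le s^{1/5}$, we can construct in time $2^{O(s/k)}$ a two-player game with $2^{O(s/k)}$ actions and payoffs of $O(\log k)$ bits. For every*
$$r\le10^{-9}\,k^{-1/q^*},$$
*every $U_r$-, $W_r$- or $WR_r$-equilibrium $\pi$ of this game has both supports larger than $k/2$. A solution of the instance can be computed from the support of $\pi_1$ in time $2^{O(s/k)}$. The implied constants are absolute.*

*Proof.* Take the game $\mathcal G_k$. Its size was bounded above, and each payoff is a rational of $O(\log k)$ bits computable in time polynomial in $s$.

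By Observation 1, $\pi_1$ is a best response to some $y$ within distance $r$ of $\pi_2$, and $\pi_2$ is a best response to some $x$ within distance $r$ of $\pi_1$. Let $E_1,E_2$ be the supports of $\pi_1,\pi_2$. By Proposition 9(a) and Hölder's inequality,
$$1-x(E_1)=\sum_{e\in E_1}\big(\pi_1(e)-x(e)\big)\le(21k)^{1/q^*}r\le\epsilon.$$
The same holds for $y(E_2)$. Proposition 9(b) gives the support bounds and shows that $(\mu^x,\mu^y)$ is stable.

Choose from $E_1$ actions of $d$ distinct units $R_b$. For each register for which all of them contain views, interpolate a word from the $d$ rows in these views. By Proposition 8, one of the resulting words is an end. Test them and apply Proposition 4. ∎

Together with Theorem 3, this determines the exponent for $U_r$ up to a constant factor under (H2).

**Corollary 11.** *Consider finding a $U_r$-, $W_r$- or $WR_r$-equilibrium, or just its supports, in two-player games with payoffs of $O(\log(1/r))$ bits.*

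*(a) Under (H2), there is $c>0$ such that for every sufficiently small fixed $r>0$, no algorithm runs in time $O(m^{c\,r^{-q^*}})$.*

*(b) Under (H1) with constant $a$, no algorithm that takes $r\in(0,1/2]$ as input runs in time $2^{\mathrm{poly}(1/r)}\,m^{O(r^{-q^*}/\log^a(1/r))}$.*

*(c) Unconditionally, for every sufficiently small $r>0$, some game requires supports of size $\Omega(r^{-q^*})$.*

*Proof.* For (a) and (c), let $k$ be the largest power of two with $r\le10^{-9}k^{-1/q^*}$, so that $k=\Theta(r^{-q^*})$. Theorem 10 applies to all instances with $s\ge k^5$, which gives (c). An algorithm as in (a) would solve End-of-Line in time $2^{O(s/k)}+2^{O(cs)}$. This contradicts (H2) when $c$ and $r$ are small enough.

For (b), suppose the first factor is $2^{O(r^{-p})}$ with $p\ge1$. Let $k$ be the largest power of two not exceeding $s^{1/(5p)}$. Take a rational $r$ between one half of $10^{-9}k^{-1/q^*}$ and that value. The first factor is then $2^{O(s^{1/5})}$. Since $\log(1/r)=\Theta(\log s)$, the second is $2^{O(s/\log^a s)}$. This contradicts (H1). ∎

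In particular, (H2) excludes running time $f(r)\,m^{O(1)}$ for every function $f$. The lower bounds extend to more players by adding players with one action.

## Where Ignorance Does Not Help

The saving in Theorem 3 depends on the rationale. In this section the metric is Euclidean.

**Proposition 12.** *For every fixed $r\in(0,1)$, finding the supports of a $W_r$-equilibrium of a two-player game is PPAD-hard. The same holds for $WR_r$.*

*Proof.* We reduce from Nash equilibrium in an $m\times m$ game with payoffs in $[0,1]$, whose actions we call *old*. Fix an integer $M>2m+6/r$. We extend the game symmetrically, take an equilibrium $\pi$, and argue for player 1.

For $W_r$, give each player an action $f$ that always pays her $-M-1$. Old actions pay $-M$ against $f$. The new action is strictly dominated and hence unused. Put $\tilde u=u_1$.

For $WR_r$, give each player actions $f,f',g,g'$, against which old actions pay $0$. The actions $f,f'$ always pay $-1$, so they are unused. Action $g$ pays $M$ against $f$, pays $-M-2$ against $f'$, and pays $-1$ otherwise. Action $g'$ is the same with $f,f'$ exchanged.

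The ball around $\pi_2$ is symmetric in $f,f'$. So worst-case regret is convex and invariant under exchanging $g,g'$. If an optimal strategy used $g$ or $g'$, its symmetrization would also be optimal. But the even mixture of $g,g'$ always pays $-1$ and is strictly dominated. Hence $g,g'$ are unused too.

The ball contains $(1-r/2)\pi_2+(r/2)f$. There, $g$ beats every mixture of old actions by at least $Mr/2-2>1$, whereas actions other than $g,g'$ never beat it by more than 1. By symmetry, the worst-case regret of such a mixture $x$ is $-\min_y\tilde u(x,y)$, where $\tilde u(x,y)=u_1(x,y)-u_1(g,y)$ and $y$ ranges over the ball.

In both constructions, $\pi_1$ is thus maximin for $\tilde u$ among mixtures of old actions. The minimax theorem gives a point $y$ of the ball that minimizes $\tilde u(\pi_1,\cdot)$ and to which $\pi_1$ is a best response among these mixtures. The costs $c_e=\tilde u(\pi_1,e)$ satisfy $c_f=-M$, $c_e\ge0$ for $e\ne f$, and $c_e\le2$ for old $e$.

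Put $\Delta=y-\pi_2$, and suppose that $\Delta_e>0$ for some $e\ne f$. Some old action $e'$ has $\Delta_{e'}\le-\Delta_f/m\le0$. Move a little probability away from $e$, sending a fraction $1/(m+1)$ of it to $f$ and the rest to $e'$. The derivative of $\|\Delta\|_2^2/2$ is at most $-\Delta_e<0$, so we stay in the ball. The derivative of the cost is at most $(2m-M)/(m+1)<0$. This contradicts the choice of $y$.

Hence $y$ is supported on $\mathrm{supp}(\pi_2)\cup\{f\}$, and $y(f)\le r<1$. All old actions pay the same against $f$. Conditioning $y$ on old actions therefore gives a strategy within $\mathrm{supp}(\pi_2)$ to which every action in $\mathrm{supp}(\pi_1)$ is a best response in the original game. Given the supports, a linear program finds such a strategy. Doing the same for the other player yields a Nash equilibrium. ∎

We have left out $B_r$-equilibria because they need not exist, contrary to that part of the existence theorem of Acar and Meir. Consider Matching Pennies with $0<r<1$. The belief set is a nondegenerate interval, so some pure action has positive best-case payoff. The best-case payoff is zero at the uniform strategy and linear on either side of it, so all best-case responses are pure. Against a pure strategy, the only best-case response is the ordinary best response. A $B_r$-equilibrium would thus be a pure Nash equilibrium, and there is none.

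## Conclusion and Future Avenues

For a fixed number of players, Euclidean ignorance makes undominated equilibria computable in polynomial time, with degree $O(1/r^2)$. This degree is optimal up to a constant factor for each small fixed $r$ under (H2). It is optimal up to logarithmic factors under ETH for PPAD when $r$ is part of the input. The support bound is optimal unconditionally.

We have not optimized the constants, and our lower bounds say nothing about moderate radii such as $r=1/10$. It would be useful to know the right degree there. Another question is whether the lower bound for fixed $r$ follows from a hypothesis weaker than (H2).
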